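\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=0.96in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Spectral gaps beyond band spectrum]{Spectral gap inequalities for fractional Laplacians on the Hamming cube beyond band spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $0<\gamma<1$. Li and Volberg proved a dimension free $L^1$ spectral gap inequality for $(-\Delta)^\gamma$ on the Hamming cube, for functions whose Fourier levels lie in a fixed finite set $\Lambda$ of positive integers. We prove it for every $\Lambda$ such that the sums of $1/\lambda$ over $\Lambda\cap[x,e^x]$ are bounded. Such sets can have positive upper density. In $L^\infty$, or in all shift invariant norms at once, the inequality holds if and only if $\sum_{\lambda\in\Lambda}1/\lambda<\infty$. For $\Lambda=\{m,\dots,k\}$ and fixed $\gamma$ we find the exact asymptotics of the best rates in $L^1$ and $L^\infty$ as $k/m\to\infty$.
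\end{abstract}
\maketitle

\section{Introduction}

Equip the group $C_n=\{-1,1\}^n$ with the uniform probability measure. Every $f:C_n\to\bR$ is the sum of its homogeneous parts, or levels,
$$
f=\sum_{a\ge0}f_a,\qquad f_a=\sum_{|S|=a}\hat f(S)x^S,\qquad x^S=\prod_{i\in S}x_i .
$$
Throughout the paper $0<\gamma<1$. The Laplacian, the fractional Laplacian and the noise operator are
$$
\Delta f=-\sum_a af_a,\qquad \Delta_\gamma f=-\sum_a a^\gamma f_a,\qquad T_\rho f=\sum_a\rho^af_a\quad(\rho\in\bR),
$$
so that $e^{s\Delta}=T_{e^{-s}}$. For $|\rho|\le1$ we have $T_\rho f(x)=\bE f(x\xi)$, where the $\xi_i$ are independent signs of mean $\rho$. Hence these $T_\rho$ are contractions in every \emph{shift invariant} norm, that is, every norm preserved by the maps $f\mapsto f(\cdot\,y)$, $y\in C_n$.

For a nonempty $\Lambda\subset\{1,2,\dots\}$, let $\cP_\Lambda=\cP_\Lambda(C_n)$ be the space of all $f$ with $f_a=0$ for $a\notin\Lambda$. We write $c_p(\gamma,\Lambda)$ for the largest $c\ge0$ such that the \emph{spectral gap inequality}
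\begin{equation}\label{gap}
\|e^{t\Delta_\gamma}f\|_p\le e^{-ct}\|f\|_p,\qquad f\in\cP_\Lambda(C_n),\quad t\ge0,
\end{equation}
holds in all dimensions $n$. By orthogonality, $c_2(\gamma,\Lambda)=(\min\Lambda)^\gamma$.

\medskip

For $1<p<\infty$ one has $c_p>0$ for every $\Lambda$; see Heilman, Mossel and Oleszkiewicz \cite{HMO} for the heat semigroup, and \cite[Theorem 3.1]{LV}. Li and Volberg \cite{LV} showed that $c_1=0$ if $\Lambda$ consists of all positive integers. Their main theorem says that $c_1>0$ if $\Lambda$ is \emph{finite}, and their second proof covers all shift invariant norms. For $\Lambda=\{1,\dots,k\}$ their stated rate is a multiple of $k^{-\gamma}3^{-3k}$, and they ask how their construction depends on the band.

Later work has concentrated on spectra bounded from one side. Eskenazis and Ivanisvili \cite{EI} transferred many polynomial inequalities to the cube. Their bounds for level projections \cite[Remark 19]{EI}, inserted in the argument of \cite{LV}, already give a rate of order $(\log k)^{-\gamma}$ for $\{1,\dots,k\}$, so we do not claim that lower bound as new. For spectra bounded from below, Heilman and Ivanisvili \cite{HI} recently disproved the heat smoothing conjecture of Mendel and Naor \cite{MN} for $1<p<2$. We know of no earlier proof of \eqref{gap} with $c>0$ at $p=1$ or $p=\infty$ for an infinite $\Lambda$.

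\medskip

We use two measures of the size of $\Lambda$, the M\"untz sum and a local version of it:
$$
\sigma(\Lambda)=\sum_{\lambda\in\Lambda}\frac1\lambda,\qquad
M(\Lambda)=\sup_{x\ge1}\sum_{\lambda\in\Lambda\cap[x,e^x]}\frac1\lambda .
$$
Our main result, Theorem \ref{thm:L1}, replaces finiteness of $\Lambda$ by finiteness of $M(\Lambda)$. With an absolute constant $C$,
\begin{equation}\label{intro1}
c_1(\gamma,\Lambda)\ge\frac{(C+48M(\Lambda))^{-\gamma}}{2\Gamma(1-\gamma)} .
\end{equation}
For general norms the answer is complete. By Theorem \ref{thm:muntz},
\begin{equation}\label{intro2}
\frac{\sigma(\Lambda)^{-\gamma}}{20\,\Gamma(1-\gamma)}\le c_\infty(\gamma,\Lambda)\le2\,\sigma(\Lambda)^{-\gamma},
\end{equation}
where $\infty^{-\gamma}=0$, and the rate on the left is valid in every shift invariant norm. For the band $[m,k]=\{m,\dots,k\}$, Theorem \ref{thm:band} gives, for fixed $\gamma$ and $k/m\to\infty$,
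\begin{equation}\label{intro3}
c_1(\gamma,[m,k])\sim\frac{\big(\frac12\log\frac km\big)^{-\gamma}}{\Gamma(1-\gamma)},\qquad
c_\infty(\gamma,[m,k])\sim\frac{\big(\log\frac km\big)^{-\gamma}}{\Gamma(1-\gamma)} .
\end{equation}

\begin{remark}
The set $\Lambda=\bigcup_j[m_j,2m_j]$ with $m_{j+1}>e^{2m_j}$ has positive upper density, $M(\Lambda)<\infty$ and $\sigma(\Lambda)=\infty$. It has a gap in $L^1$ and none in $L^\infty$. So \eqref{intro1} cannot be proved by modifying the convolution kernel as in \cite[Section 5]{LV}, since that method treats all shift invariant norms alike.
\end{remark}

\begin{remark}
For unions of exponentially separated bands, $M(\Lambda)<\infty$ is also necessary for a gap in $L^1$ (Corollary \ref{cor:bands}). We do not know whether it is necessary in general.
\end{remark}

The proof of \eqref{intro2} reduces to one variable by duality, as in \cite{EI}, where the idea is traced to Figiel. The new ingredient behind \eqref{intro1} is Proposition \ref{prop:approx}. It approximates a homogeneous function by a bounded one whose levels decay at an arbitrarily fast geometric rate, with a sup norm bound that does not depend on the rate. We begin by passing from $\Delta$ to $\Delta_\gamma$. The examples that give the upper bounds are collected in Section \ref{sec:ex}.

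\section{From the Laplacian to the fractional Laplacian}

Let $d\nu(s)=\frac{\gamma}{\Gamma(1-\gamma)}s^{-1-\gamma}\,ds$ on $(0,\infty)$. Then
\begin{equation}\label{levy}
\lambda^\gamma=\int_0^\infty(1-e^{-\lambda s})\,d\nu(s),\qquad \nu((s,\infty))=\frac{s^{-\gamma}}{\Gamma(1-\gamma)} .
\end{equation}
The following lemma is an abstract form of the argument in \cite[Section 4]{LV}.

\begin{lemma}\label{lem:sub}
Let $\|\cdot\|$ be a shift invariant norm, $s_0>0$ and $0\le\theta\le1$. Suppose that $\|e^{s_0\Delta}f\|\le\theta\|f\|$ for all $f\in\cP_\Lambda(C_n)$. Then for all such $f$ and all $t\ge0$,
$$
\|e^{t\Delta_\gamma}f\|\le e^{-ct}\|f\|,\qquad c=\frac{(1-\theta)s_0^{-\gamma}}{\Gamma(1-\gamma)} .
$$
\end{lemma}

\begin{proof}
On $\cP_\Lambda$ the norm of $e^{s\Delta}$ is at most $1$ for $s\ge0$ and at most $\theta$ for $s\ge s_0$. For $0<\eps<s_0$ put $U_\eps=\int_\eps^\infty e^{s\Delta}d\nu(s)$ and $\nu_\eps=\nu((\eps,\infty))$. Then $\|U_\eps\|\le\nu_\eps-c$ on $\cP_\Lambda$, so $\|e^{t(U_\eps-\nu_\eps I)}\|\le e^{-ct}$. By \eqref{levy}, $U_\eps-\nu_\eps I\to\Delta_\gamma$ as $\eps\to0$.
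\end{proof}

If the heat semigroup drops abruptly, this estimate is asymptotically exact.

\begin{lemma}\label{lem:cutoff}
Fix $\gamma$ and $1\le p\le\infty$. Let sets $\Lambda_j$ and numbers $\tau_j>0$ satisfy the following conditions as $j\to\infty$.
\begin{itemize}
\item[(a)] For every $s>1$, the $L^p$ operator norm of $e^{s\tau_j\Delta}$ on $\cP_{\Lambda_j}(C_n)$ tends to $0$ uniformly in $n$.
\item[(b)] For every $b\in(0,1)$ there are $f^{(j)}\in\cP_{\Lambda_j}(C_{n_j})$ with $\|f^{(j)}\|_p\le1$, and linear functionals $\Phi_j$ of norm at most $1$ on $L^p(C_{n_j})$, such that $\Phi_j(e^{s\tau_j\Delta}f^{(j)})\to1$ for each $s\in[0,b]$.
\end{itemize}
Then $\tau_j^\gamma c_p(\gamma,\Lambda_j)\to1/\Gamma(1-\gamma)$.
\end{lemma}

\begin{proof}
Put $\beta_j=\tau_j^\gamma c_p(\gamma,\Lambda_j)$. By (a) and Lemma \ref{lem:sub}, $\liminf\beta_j\ge s^{-\gamma}/\Gamma(1-\gamma)$ for every $s>1$.

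Let $Y>0$ be a random variable with $\bE e^{-\lambda Y}=e^{-\lambda^\gamma}$. It has a density, and $\bP(Y>u)\sim u^{-\gamma}/\Gamma(1-\gamma)$ as $u\to\infty$; see \cite[Lemma 5.1]{LV}. For $t>0$ put $Y_t=t^{1/\gamma}Y$. Since $e^{t\tau_j^\gamma\Delta_\gamma}=\bE e^{Y_t\tau_j\Delta}$, we have
$$
e^{-t\beta_j}\ge\bE\,\Phi_j(e^{Y_t\tau_j\Delta}f^{(j)}).
$$
The integrand has modulus at most $1$. It tends to $1$ on $\{Y_t\le b\}$ and to $0$ on $\{Y_t>1\}$. Hence $\liminf e^{-t\beta_j}\ge\bP(Y_t\le b)-\bP(b<Y_t\le1)$. Letting $b\to1$ gives
$$
\limsup\beta_j\le-\frac1t\log\bP(Y\le t^{-1/\gamma}).
$$
The right side tends to $1/\Gamma(1-\gamma)$ as $t\to0$.
\end{proof}

\section{M\"untz spectrum and shift invariant norms}

Let $\sigma_*(\Lambda)$ be the larger of the two sums of $1/\lambda$ over the even and over the odd elements of $\Lambda$. Thus $\sigma/2\le\sigma_*\le\sigma$.

\begin{theorem}\label{thm:muntz}
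Let $0<\gamma<1$.
\begin{itemize}
\item[(i)] If $\sigma(\Lambda)<\infty$, then for every $n$, every shift invariant norm and every $f\in\cP_\Lambda(C_n)$,
$$
\|e^{t\Delta_\gamma}f\|\le\exp\Big(-\frac{(10\sigma(\Lambda))^{-\gamma}}{2\Gamma(1-\gamma)}\,t\Big)\|f\|,\qquad t\ge0 .
$$
\item[(ii)] For every $\Lambda$, $c_\infty(\gamma,\Lambda)\le\sigma_*(\Lambda)^{-\gamma}$. In particular, $c_\infty(\gamma,\Lambda)=0$ if $\sigma(\Lambda)=\infty$.
\item[(iii)] If the sums $\sigma(\Lambda_j)$ are finite and tend to infinity, then
$$
c_\infty(\gamma,\Lambda_j)\sim\frac{(2\sigma_*(\Lambda_j))^{-\gamma}}{\Gamma(1-\gamma)} .
$$
\end{itemize}
\end{theorem}

We need an estimate for exponential sums. Integrating against a Blaschke product along a suitable contour is a classical device here; see Newman \cite{N} and \cite[Section 6.1]{BE}.

\begin{lemma}\label{lem:exp}
Let $P(s)=\sum_\lambda a_\lambda e^{-\lambda s}$, where $\lambda$ runs over a finite set of positive integers with $\sum1/\lambda\le\sigma$. Suppose $|P|\le1$ on $[0,\infty)$. Let $0\le\delta<1$, $\kappa>0$ and $\tau=2\sigma(1+\kappa^2)/(1-\delta)^2$. Then
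$$
|P(s)|\le\frac{6\sigma\sqrt{1+\kappa^2}}{\pi\kappa}\cdot\frac{e^{-\delta(s-\tau)}}{s-\tau},\qquad s>\tau .
$$
\end{lemma}

\begin{proof}
Put
$$
F(z)=\sum_\lambda\frac{a_\lambda}{z+\lambda},\qquad B(z)=\prod_\lambda\frac{\lambda-z}{\lambda+z} .
$$
Since $F$ is the Laplace transform of $P$, we have $|F|\le2\sigma$ on the line $\re z=1/(2\sigma)$. The numbers $u_\lambda=1/(2\sigma\lambda)$ have sum at most $1/2$, and $\frac{1+u}{1-u}\le9^u$ on $[0,1/2]$. So on the same line
$$
\frac1{|B|}\le\prod_\lambda\frac{1+u_\lambda}{1-u_\lambda}\le3 .
$$
The rational function $F/B$ vanishes at infinity and has no poles on or to the left of this line. By the maximum principle,
\begin{equation}\label{FB}
|F(z)|\le6\sigma|B(z)|,\qquad \re z\le1/(2\sigma).
\end{equation}

Let $\mathcal C$ be the contour $z=-x+iy$, $x=\delta+\kappa|y|$, $y\in\bR$. All poles of $F$ lie to its left, so $P(s)=\frac1{2\pi i}\int_{\mathcal C}F(z)e^{zs}dz$ for $s>0$. On $\mathcal C$,
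$$
(\lambda-x)^2+y^2\ge\frac{(\lambda-\delta)^2}{1+\kappa^2}\ge\frac{\lambda^2(1-\delta)^2}{1+\kappa^2},
$$
and therefore
$$
|B(z)|^2=\prod_\lambda\Big(1+\frac{4\lambda x}{(\lambda-x)^2+y^2}\Big)\le e^{2\tau x}.
$$
On each of the two rays $|dz|=\kappa^{-1}\sqrt{1+\kappa^2}\,dx$. Now \eqref{FB} gives
$$
|P(s)|\le\frac{6\sigma\sqrt{1+\kappa^2}}{\pi\kappa}\int_\delta^\infty e^{-(s-\tau)x}\,dx ,
$$
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:muntz}]
If $f\in\cP_\Lambda$, $\|f\|\le1$, and $\Phi$ is a functional of norm $1$, then $P(s)=\Phi(e^{s\Delta}f)$ satisfies the assumptions of Lemma \ref{lem:exp}. So the bound of that lemma holds for $\|e^{s\Delta}f\|$. With $\delta=0$, $\kappa=1$ and $s=10\sigma$ it equals $\sqrt2/\pi<1/2$. Lemma \ref{lem:sub} gives (i).

Part (ii) is proved in subsection \ref{ex1}.

For (iii) we use Lemma \ref{lem:cutoff} with $\tau_j=2\sigma_*(\Lambda_j)$. Given $s>1$, choose $\delta=\kappa>0$ so small that $\alpha=(1+\delta^2)/(1-\delta)^2<s$. The even and odd parts $(f\pm T_{-1}f)/2$ of $f\in\cP_{\Lambda_j}$ have norms at most $\|f\|$. Applying Lemma \ref{lem:exp} to each of them with $\sigma=\sigma_*(\Lambda_j)$, we get
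$$
\|e^{s\tau_j\Delta}f\|\le\frac{6\sqrt{1+\delta^2}}{\pi\delta(s-\alpha)}\,e^{-\delta(s-\alpha)\tau_j}\|f\| .
$$
This proves condition (a). Condition (b) is verified in subsection \ref{ex2}.
\end{proof}

\section{Locally M\"untz spectrum and $p=1$}

\begin{theorem}\label{thm:L1}
There is an absolute constant $C>0$ with the following property. Let $M(\Lambda)<\infty$ and put $s_0=C+48M(\Lambda)$. Then for every $n$ and every $f\in\cP_\Lambda(C_n)$,
\begin{equation}\label{L1L2}
\|e^{s_0\Delta}f\|_2\le\tfrac12\|f\|_1 .
\end{equation}
Consequently, for $0<\gamma<1$ and $t\ge0$,
\begin{equation}\label{L1gap}
\|e^{t\Delta_\gamma}f\|_1\le\exp\Big(-\frac{s_0^{-\gamma}}{2\Gamma(1-\gamma)}\,t\Big)\|f\|_1 .
\end{equation}
\end{theorem}

\begin{remark}
Differentiating \eqref{L1gap} at $t=0$ extends the Poincar\'e inequality of \cite[Theorem 4.6]{LV} to $f\in\cP_\Lambda$ with $M(\Lambda)<\infty$:
$$
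\frac{s_0^{-\gamma}}{2\Gamma(1-\gamma)}\|f\|_1\le
\bE\big[(-\Delta_\gamma f)\operatorname{sgn}(f)\one_{f\ne0}\big]-\bE\big[|\Delta_\gamma f|\one_{f=0}\big].
$$
\end{remark}

To estimate the level $f_d$, we test $f$ against a bounded function that is correlated with $f_d$ and has negligible high levels. Then only a part of the M\"untz sum enters the estimate. The next two subsections construct this function.

\subsection{Hypercontractivity and powers}

We use the following facts from \cite[Chapter 9]{OD}. For every $f$,
\begin{equation}\label{H1}
\|T_{\sqrt{p-1}}f\|_2\le\|f\|_p,\qquad1\le p\le2 .
\end{equation}
If $f$ has degree at most $k$, then
\begin{equation}\label{H2}
\|f\|_q\le(q-1)^{k/2}\|f\|_2\quad(q\ge2),\qquad\|f\|_2\le e^k\|f\|_1 .
\end{equation}

\begin{lemma}\label{lem:power}
Let $R\ge1$, let $1\le i\le N$ be integers, and let $R'\ge3R\sqrt N$. Then every $v:C_n\to\bR$ satisfies
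$$
\|T_R(v^i)\|_2\le\big(2\|T_{R'}v\|_2\big)^i .
$$
\end{lemma}

\begin{proof}
The product $v_{a_1}\cdots v_{a_i}$ of levels of $v$ has degree at most $a_1+\dots+a_i$. By H\"older's inequality and \eqref{H2},
$$
\|T_R(v_{a_1}\cdots v_{a_i})\|_2\le R^{a_1+\dots+a_i}\prod_{l=1}^i\|v_{a_l}\|_{2i}
\le\prod_{l=1}^i(R\sqrt{2N})^{a_l}\|v_{a_l}\|_2 .
$$
Since $R\sqrt{2N}\le R'/2$, the $l$-th factor is at most $2^{-a_l}\|T_{R'}v\|_2$. Now sum over $a_1,\dots,a_i\ge0$.
\end{proof}

\subsection{Bounded approximation with rapidly decaying levels}

\begin{prop}\label{prop:approx}
Let $d\ge1$, $L=10d\,3^d$, and let $R\ge405L$ be an integer. For every $n$ and every $h:C_n\to\bR$ homogeneous of degree $d$ with $\|h\|_2\le1$, there is $g:C_n\to\bR$ such that
$$
\|g\|_\infty\le2L,\qquad\|g-h\|_2\le\tfrac12,\qquad\|T_Rg\|_2\le\exp\big(R^{7^d}\big).
$$
\end{prop}

Truncating $h$, applying $T_{1/R}$ and renormalizing would cost a factor $R^d$ in the sup norm. We instead smooth one degree at a time, with a larger parameter $R'$. This costs only a factor $R'$, which we remove by composing with a polynomial of degree comparable to $LR'$. By Lemma \ref{lem:power}, the composition reduces the rate of decay only by the square root of this degree.

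\begin{proof}
Keep $d$ and $L$ fixed, and put $\eps_j=5j3^j/L$. We prove the following by induction on $j=0,\dots,d$. For every $n\ge0$, every integer $R\ge405L$ and every $h$ on $C_n$ homogeneous of degree $j$ with $\|h\|_2\le1$, there is $g$ with
\begin{equation}\label{ind}
\|g\|_\infty\le2L,\qquad\|g-h\|_2\le\eps_j,\qquad\|T_Rg\|_2\le\exp\big(R^{7^j}\big).
\end{equation}
This suffices, since $\eps_d=1/2$. For $j=0$ take $g=h$. Let $j\ge1$, and put
$$
R'=R^3,\qquad K=\exp\big(R^{3\cdot7^{j-1}}\big).
$$

\emph{Step 1: separating one degree.} We use the usual decoupling by a random set. Let $J\subset\{1,\dots,n\}$ contain each index independently with probability $1/j$, and put
$$
H_J=\sum_{|S\cap J|=1}\hat h(S)x^S .
$$
Then $\|H_J\|_2\le1$ and $\bE_JH_J=\pi_jh$, where $\pi_1=1$ and $\pi_j=(1-1/j)^{j-1}\ge1/3$ for $j\ge2$.

Fix $J\ne\varnothing$, and write $H=H_J$ and $x=(y,z)$, where $y$ consists of the coordinates in $J$. The function $H$ is homogeneous of degree $1$ in $y$ and of degree $j-1$ in $z$. Put $w(y)=\|H(y,\cdot)\|_2$. Then $\|w\|_2\le1$, and $\|w\|_4^2\le\|H\|_4^2\le3^j$ by \eqref{H2}.

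If $0<w(y)\le L$, apply the induction hypothesis with parameter $R'$ to $H(y,\cdot)/w(y)$. Call the resulting function $g^y$, and put $u(y,\cdot)=w(y)g^y$. For all other $y$ put $u(y,\cdot)=0$. As $H(-y,\cdot)=-H(y,\cdot)$, we can choose $g^{-y}=-g^y$, so that $u$ is odd in $y$. Denote by $T^y$ and $T^z$ the noise operators in the two groups of variables. We have
$$
\|u\|_\infty\le2L^2,\qquad\|T^z_{R'}u\|_2\le K,\qquad
\|u-H\|_2\le\eps_{j-1}+\|w\one_{w>L}\|_2\le\eps_{j-1}+\frac{3^j}L .
$$

\emph{Step 2: smoothing in $y$.} Put $v^J=R'\,T^y_{1/R'}u$, and $v^\varnothing=0=H_\varnothing$. The operator $R'T^y_{1/R'}$ multiplies the part of degree $a$ in $y$ by $(R')^{1-a}$. So it fixes $H$, and it is an $L^2$ contraction on functions odd in $y$. Its norm on $L^\infty$ is at most $R'$, and $T_{R'}v^J=R'\,T^z_{R'}u$. Therefore $v=\pi_j^{-1}\bE_Jv^J$ satisfies
\begin{equation}\label{v}
\|v\|_\infty\le6L^2R',\qquad\|T_{R'}v\|_2\le3R'K,\qquad\|v-h\|_2\le3\eps_{j-1}+\frac{3\cdot3^j}L .
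\end{equation}

\emph{Step 3: restoring the sup norm.} Let $N=45LR'$, let $q$ be the Taylor polynomial of order $N$ of the sine at $0$, and put
$$
g=L\,q(v/L).
$$
For $|t|\le6LR'$, using $6e^2<45$,
$$
|q(t)-\sin t|\le\Big(\frac{6eLR'}{N+1}\Big)^{N+1}\le e^{-N}\le L^{-2}.
$$
Hence $|g-L\sin(v/L)|\le1/L$ everywhere, and $\|g\|_\infty\le2L$. The sine is $1$-Lipschitz and $|\sin t-t|\le t^2$. So by \eqref{v} and \eqref{H2},
$$
\|g-h\|_2\le\frac1L+\|v-h\|_2+\frac{\|h\|_4^2}L\le3\eps_{j-1}+\frac{5\cdot3^j}L=\eps_j .
$$
Finally, $3R\sqrt N=(405LR^5)^{1/2}\le R'$. Lemma \ref{lem:power} and \eqref{v} give
$$
\|T_Rg\|_2\le\sum_{i=1}^N\frac{(6R'K)^i}{i!}\le2(6R'K)^N .
$$
Since $N\le R^4/9$ and $6R'\le K$, the logarithm of the right side is at most
$$
1+\tfrac29R^{4+3\cdot7^{j-1}}\le R^{7^j}.
$$
This proves \eqref{ind}.
\end{proof}

\subsection{The proof of Theorem \ref{thm:L1} via a truncated M\"untz polynomial}

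We use the classical distance formula \cite[Section 4.2]{BE}. If $E$ is a finite set of nonnegative integers and $d\notin E$ is a nonnegative integer, the distance in $L^2[0,1]$ from $\rho^d$ to the span of $\{\rho^\lambda:\lambda\in E\}$ equals
\begin{equation}\label{dist}
\frac1{\sqrt{2d+1}}\prod_{\lambda\in E}\frac{|\lambda-d|}{\lambda+d+1} .
\end{equation}

Let $f\in\cP_\Lambda(C_n)$ with $\|f\|_1=1$. Put $M=M(\Lambda)$ and
$$
A=\max_{\lambda\ge1}\|f_\lambda\|_2^{1/\lambda}.
$$
We claim that, with an absolute constant $C'\ge0$,
\begin{equation}\label{A}
\log A\le C'+48M .
\end{equation}
We may assume $A\ge1$. Let the maximum be attained at $\lambda=d$. Take $g$ from Proposition \ref{prop:approx} for $h=f_d/A^d$ and $R=\lceil\max(2A,405L)\rceil$. Put
$$
W=2R^{7^d},\qquad a_\lambda=\bE[f_\lambda g].
$$
Since $\|h\|_2=1$ and $\|g-h\|_2\le1/2$, we have $a_d\ge A^d/2$. Also
$$
|a_\lambda|\le A^\lambda\|g_\lambda\|_2\le(A/R)^\lambda e^{W/2},\qquad\text{so}\qquad
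\sum_{\lambda>W}|a_\lambda|\le2^{-W}e^{W/2}\le1 .
$$
For $0\le\rho\le1$ we have $|\sum_\lambda a_\lambda\rho^\lambda|=|\bE[g\,T_\rho f]|\le2L$. Hence the polynomial $\sum_{\lambda\in\Lambda,\,\lambda\le W}a_\lambda\rho^\lambda$ is bounded by $3L$ on $[0,1]$. As $d\le W$, formula \eqref{dist} gives
$$
\frac{A^d}2\le3L\sqrt{2d+1}\prod_{\lambda\in\Lambda\setminus\{d\},\ \lambda\le W}\frac{\lambda+d+1}{|\lambda-d|} .
$$
All factors exceed $1$. Those with $\lambda\le2d$ have product at most $\binom{2d}d\binom{3d+1}d\le2^{5d+1}$. For $\lambda>2d$ the factor is $1+\frac{2d+1}{\lambda-d}\le e^{6d/\lambda}$. Recall that $L=10d\,3^d$. Taking logarithms and dividing by $d$, we obtain an absolute constant $C''\ge0$ such that
\begin{equation}\label{Sigma}
\log A\le C''+6\Sigma,\qquad\Sigma=\sum_{\lambda\in\Lambda,\ 2d<\lambda\le W}\frac1\lambda .
\end{equation}

The endpoint $W$ depends on $A$, so we split the sum at $D=\max(d,A^{1/12})$. Terms with $2d<\lambda\le D$ occur only if $D=A^{1/12}$, and then they contribute at most $\log D=\frac1{12}\log A$. Next, since $D\ge1$,
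$$
R\le2D^{12}+4050D\,3^D+1\le e^{10D},\qquad\log W\le1+10D\,7^D\le e^{5D},\qquad5D\le e^{e^D}.
$$
Thus $W\le\exp\exp\exp\exp D$, and $[D,W]$ is covered by four intervals of the form $[x,e^x]$. It follows that $\Sigma\le\frac1{12}\log A+4M$. Inserting this in \eqref{Sigma} proves \eqref{A} with $C'=2C''$.

Take $C=C'+\log3$. Then $Ae^{-s_0}\le1/3$, and
$$
\|e^{s_0\Delta}f\|_2\le\sum_{\lambda\ge1}(Ae^{-s_0})^\lambda\le\tfrac12 .
$$
This is \eqref{L1L2}. Since $\|\cdot\|_1\le\|\cdot\|_2$, Lemma \ref{lem:sub} gives \eqref{L1gap}. \qed

\section{Band spectrum. The sharp asymptotics}

\begin{theorem}\label{thm:band}
Let $0<\gamma<1$. For all integers $1\le m\le k$,
$$
c_1(\gamma,[m,k])\ge\frac{\big(3+\frac12\log\frac km\big)^{-\gamma}}{2\Gamma(1-\gamma)} .
$$
For fixed $\gamma$, both relations \eqref{intro3} hold along every sequence of bands with $k/m\to\infty$.
\end{theorem}

\begin{proof}
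Put $\tau=\frac12\log(k/m)$ and $p=1+m/k$, so that $e^{-\tau}=\sqrt{p-1}$. Let $f\in\cP_{[m,k]}$. By H\"older's inequality with $\theta=2(p-1)/p\le2m/k$, and by \eqref{H2},
$$
\|f\|_p\le\|f\|_1^{1-\theta}\|f\|_2^\theta\le e^{2m}\|f\|_1 .
$$
For $s\ge\tau$, orthogonality and \eqref{H1} now give
$$
\|e^{s\Delta}f\|_1\le e^{-m(s-\tau)}\|e^{\tau\Delta}f\|_2\le e^{-m(s-\tau-2)}\|f\|_1 .
$$
Taking $s_0=\tau+3$ in Lemma \ref{lem:sub} proves the first claim. The same estimate gives condition (a) of Lemma \ref{lem:cutoff} in $L^1$ when $k/m\to\infty$. Condition (b) is verified in subsection \ref{ex3}. This proves the asymptotics of $c_1$. The asymptotics of $c_\infty$ follows from Theorem \ref{thm:muntz}(iii), because $2\sigma_*([m,k])=\log(k/m)+O(1)$.
\end{proof}

\begin{cor}\label{cor:bands}
Let $0<\gamma<1$ and $\Lambda=\bigcup_{j\ge1}[m_j,k_j]$, where $1\le m_j\le k_j$ and $m_{j+1}>e^{k_j}$. Then
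\begin{align*}
c_1(\gamma,\Lambda)>0&\iff\sup_j\log\frac{k_j}{m_j}<\infty\iff M(\Lambda)<\infty,\\
c_\infty(\gamma,\Lambda)>0&\iff\sum_j\log\frac{k_j}{m_j}<\infty .
\end{align*}
\end{cor}

\begin{proof}
We have $0\le\sigma([m_j,k_j])-\log(k_j/m_j)\le1/m_j$ and $\sum_j1/m_j<\infty$. So the second line follows from Theorem \ref{thm:muntz}.

If $c_1(\gamma,\Lambda)>0$, the ratios $k_j/m_j$ are bounded by Theorem \ref{thm:band}, since $c_1(\gamma,\Lambda)\le c_1(\gamma,[m_j,k_j])$. If the ratios are bounded, then $M(\Lambda)<\infty$, since an interval $[x,e^x]$ meets at most one band. Finally, $M(\Lambda)<\infty$ implies $c_1(\gamma,\Lambda)>0$ by Theorem \ref{thm:L1}.
\end{proof}

\section{Counterexamples}\label{sec:ex}

The first two examples are symmetric functions, as in \cite[proof of Theorem 5]{EI}, adjusted so that the spectrum lies in a prescribed set. For a real polynomial $Q(\rho)=\sum_\lambda a_\lambda\rho^\lambda$ and $n\ge\deg Q$, put
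$$
f^{Q,n}(x)=\sum_\lambda a_\lambda\binom n\lambda^{-1}\sum_{|S|=\lambda}x^S .
$$
Comparing sampling with and without replacement, we see that $\binom n\lambda^{-1}\sum_{|S|=\lambda}x^S$ differs from $(\frac1n\sum_ix_i)^\lambda$ by at most $\lambda^2/n$. If all exponents of $Q$ have the same parity, then $|Q|$ is even. In that case, with $\one=(1,\dots,1)$,
\begin{equation}\label{sym}
\limsup_{n\to\infty}\|f^{Q,n}\|_\infty\le\max_{[0,1]}|Q|,\qquad(f^{Q,n})_\lambda(\one)=a_\lambda .
\end{equation}

\subsection{Counterexample to \eqref{gap} for $p=\infty$ and $c>\sigma_*^{-\gamma}$}\label{ex1}

Let $\Lambda'\subset\Lambda$ be a nonempty finite set whose elements have the same parity, and let $\sigma'=\sigma(\Lambda')$. Let $X_\lambda$ be independent exponential random variables of mean $1$, and put $Z=\sum_{\lambda\in\Lambda'}X_\lambda/\lambda$. Expanding $\bE e^{-zZ}=\prod\lambda/(\lambda+z)$ in partial fractions shows that
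$$
\bP(Z>s)=\sum_{\lambda\in\Lambda'}a_\lambda e^{-\lambda s}=Q(e^{-s}),\qquad s\ge0,
$$
for some real $a_\lambda$. In particular $0\le Q\le1$ on $[0,1]$, and $\sum a_\lambda=1$.

Suppose \eqref{gap} holds for $p=\infty$ with a constant $c$. Apply it to $f^{Q,n}$, evaluate at $\one$, and let $n\to\infty$. By \eqref{sym}, $\sum a_\lambda e^{-t\lambda^\gamma}\le e^{-ct}$ for $t\ge0$, with equality at $t=0$. Differentiating at $0$ and using \eqref{levy},
$$
c\le\sum_\lambda a_\lambda\lambda^\gamma=\int_0^\infty\bP(Z\le s)\,d\nu(s)=\frac{\bE Z^{-\gamma}}{\Gamma(1-\gamma)} .
$$
The variable $Z$ is a convex combination of the variables $\sigma'X_\lambda$, and $\bE X_\lambda^{-\gamma}=\Gamma(1-\gamma)$. By convexity, $c\le(\sigma')^{-\gamma}$. Letting $\sigma'$ increase to $\sigma_*(\Lambda)$ proves Theorem \ref{thm:muntz}(ii).

\subsection{Counterexample to decay in $L^\infty$ before time $2\sigma_*$, for large $\sigma_*$}\label{ex2}

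We verify condition (b) for Theorem \ref{thm:muntz}(iii), by rescaling the usual complex analytic proof of M\"untz's theorem. Let $\Lambda_j'$ be the even or odd part of $\Lambda_j$, chosen so that $2\sigma(\Lambda'_j)=\tau_j$. Fix $b<1$ and a continuous $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,b]$ and has compact support in $[0,1)$. We claim that the uniform distance from $\varphi$ to the span of $\{e^{-\lambda\tau_js}:\lambda\in\Lambda_j'\}$ tends to $0$.

Suppose not. By the Hahn--Banach theorem, along a subsequence there are signed measures $\eta_j$ on $[0,\infty)$ of total variation at most $1$ that annihilate these exponentials and satisfy $\int\varphi\,d\eta_j\ge\eps>0$. We may assume that $\eta_j\to\eta$ in the weak$^*$ topology of $C_0[0,\infty)^*$.

The Laplace transform $F_j$ of $\eta_j$ is bounded by $1$ for $\re z>0$ and vanishes at the points $\lambda\tau_j$. Dividing out Blaschke factors, we get
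$$
|F_j(z)|\le\prod_{\lambda\in\Lambda'_j}\Big|\frac{\lambda\tau_j-z}{\lambda\tau_j+z}\Big|
\le\exp\Big(-\sum_{\lambda\in\Lambda'_j}\frac{2\lambda\tau_j\re z}{|\lambda\tau_j+z|^2}\Big).
$$
The right side tends to $e^{-\re z}$, because $\sum2/(\lambda\tau_j)=1$ and $\lambda\tau_j\ge\tau_j\to\infty$. So the Laplace transform $F$ of $\eta$ satisfies $|F(z)|\le e^{-\re z}$, and $e^zF(z)/(1+z)$ belongs to $H^2$ of the right half-plane.

Now $F(z)/(1+z)$ is the Laplace transform of $s\mapsto\int_{[0,s]}e^{u-s}d\eta(u)$. By the Paley--Wiener theorem this function vanishes almost everywhere on $(0,1)$. Hence $\eta$ vanishes on $[0,1)$, which contradicts $\int\varphi\,d\eta\ge\eps$.

Thus there are polynomials $Q_j$ with exponents in $\Lambda_j'$ such that $Q_j(e^{-\tau_js})\to\varphi(s)$ uniformly for $s\ge0$. By \eqref{sym}, for $n_j$ large enough,
$$
\|f^{Q_j,n_j}\|_\infty\le1+o(1),\qquad\big(e^{s\tau_j\Delta}f^{Q_j,n_j}\big)(\one)=Q_j(e^{-\tau_js}).
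$$
Divide these functions by $\max(1,\|f^{Q_j,n_j}\|_\infty)$ and let $\Phi_j$ be evaluation at $\one$. This gives (b).

\subsection{Counterexample to decay in $L^1$ before time $\frac12\log(k/m)$, for large $k/m$}\label{ex3}

Codes were used to build functions with vanishing low levels in \cite{HMO}. We combine a Gilbert--Varshamov code with a repetition code.

Let $k\ge10m$ and $N=10m$, and put
$$
V=\sum_{i\le m}\binom Ni\le(10e)^m<2^{N/2}.
$$
Let $G$ be maximal among the subgroups of $C_N$ whose distinct points differ in more than $m$ coordinates. Every $y\in C_N$ is within Hamming distance $m$ of $G$, since otherwise $G\cup yG$ would be a larger such subgroup. Hence $|G|\ge2^N/V>V$. So $G$ has a character $\chi$ that is not the restriction of any monomial of degree at most $m$. By orthogonality of characters,
\begin{equation}\label{chi}
\sum_{y\in G}\chi(y)y^{S}=0\qquad\text{if }|S|\le m .
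\end{equation}

Let $r=\lfloor k/N\rfloor$ and $n=Nr\le k$. For $y\in C_N$, let $\tilde y\in C_n$ be obtained by repeating each coordinate of $y$ in a block of length $r$. Put
$$
f=\frac{2^n}{|G|}\sum_{y\in G}\chi(y)\one_{\{\tilde y\}} .
$$
Then $\|f\|_1=1$. A monomial of degree at most $m$ in $\tilde y$ is a monomial of degree at most $m$ in $y$. So \eqref{chi} and $n\le k$ show that $f\in\cP_{[m,k]}$.

Define $g:C_n\to\{-1,1\}$ as follows: take the majority sign in each block, pass to a nearest point of $G$, and apply $\chi$. Ties are broken arbitrarily. Let $0<\rho\le1$, and let the $\xi_i$ be independent signs of mean $\rho$. Then
$$
\bE[g\,T_\rho f]=\frac1{|G|}\sum_{y\in G}\chi(y)\,\bE g(\tilde y\xi).
$$
By Hoeffding's inequality, the majority of $\tilde y\xi$ in the $l$-th block differs from $y_l$ with probability at most $e^{-r\rho^2/2}$. If this happens in at most $m/2$ blocks, then $g(\tilde y\xi)=\chi(y)$. By Markov's inequality, the opposite event has probability at most $20e^{-r\rho^2/2}$. Therefore
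$$
\bE[g\,T_\rho f]\ge1-40e^{-r\rho^2/2}.
$$
Take $\rho=e^{-s\tau}$ with $\tau=\frac12\log(k/m)$ and $0\le s<1$. Then $r\rho^2\ge\frac1{20}(k/m)^{1-s}\to\infty$ as $k/m\to\infty$. So condition (b) holds with the functional $\Phi(u)=\bE[gu]$. This completes the proof of Theorem \ref{thm:band}.

\end{document}
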